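# A Short Convergence Proof for Federated Deep AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

FMGDA is a federated method for nonconvex-strongly-concave minimax problems such as deep AUC maximization. Its original analysis uses eight lemmas and a four-term Lyapunov function. We replace that analysis by three estimates in a single norm, combined by Cauchy–Schwarz.

The original theorem cannot be proved exactly as printed, because it is false for long communication periods. We give a two-client counterexample. We prove the claimed inequality, with equal or smaller constants, after correcting misprints and making two repairs that we show to be needed. The first restores an omitted initialization term. The second enlarges the batch at communication steps, which costs under 1% more samples and is unnecessary for periods up to 144. The advertised $O(N^{-1}\varepsilon^{-3})$ samples per client and $O(\varepsilon^{-2})$ communication rounds follow.

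## 1 Introduction

When one class is rare, a classifier is better judged by its area under the ROC curve (AUC) than by its accuracy. With a squared surrogate loss, maximizing the AUC of a neural network becomes a minimax problem, nonconvex in the weights and strongly concave in a dual variable. In federated learning the data are divided among $N$ clients, who communicate once every $q$ steps.

The paper *On the Convergence of Federated Deep AUC Maximization*, cited below as [FDAM], introduces FMGDA for this setting. Its Theorem 1 bounds a weighted sum of squared gradient norms. The proof follows a Lyapunov function from step to step, with separate calculations for local steps and communication steps.

We sum over time first. Client drift, estimation error and descent then become inequalities between a few real numbers. This also exposes a difficulty. At a communication step every client jumps to the average model, and the gradient estimator accumulates variance proportional to the squared jump. The bound on that square carries a factor $q-1$, which is lost in equation (54) of [FDAM].

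**Contributions.**

- We give a short, self-contained proof of the corrected theorem, for the original step sizes and momentum parameters (Theorem 1). It needs no joint Lyapunov function.
- We recover the sample complexity, the communication complexity and the linear speedup, without logarithmic factors (Corollary 1 and Remark 2).
- We disprove the uncorrected statement, and show that the batch at communication steps must grow linearly in $q$ (Proposition 1).

## 2 Related Works

Table 1: Status of the main inequality of [FDAM], with the initialization term restored. Here $b$ is the usual batch size, $b'$ is the batch size at communication steps, and $c\le 1/12$ scales the dual step.

| Batch $b'$ | Period $q$ | Status |
|---|---|---|
| $b$ (original algorithm) | $q\le c^{-2}$ | True (Theorem 1) |
| $\lceil c^2q\rceil b$ | any | True (Theorem 1) |
| $o(q)$, including the original algorithm | $q\to\infty$ | False (Proposition 1) |

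### 2.1 Stochastic AUC Maximization

The minimax formulation is due to Ying et al. (2016), and Liu et al. (2020) extended it to neural networks. Guo et al. (2020) and Yuan et al. (2021) studied federated versions under a Polyak–Łojasiewicz condition on the primal objective.

### 2.2 Minimax

Lin et al. (2020) analyzed descent-ascent by tracking the distance from the dual iterate to the current maximizer. Our Lemmas 1 and 4 follow their approach, and we include proofs. The recursive gradient estimator, and the idea of dividing its squared error by the step size, come from STORM (Cutkosky & Orabona, 2019).

### 2.3 Federated Learning

Sharma et al. (2022) obtained $O(\varepsilon^{-4})$ samples and $O(\varepsilon^{-3})$ rounds for local descent-ascent. STEM (Khanduri et al., 2021) combines STORM with periodic averaging, and FMGDA is its minimax counterpart. Wu et al. (2023) state a logarithm-free bound for the same minimax iteration with constant steps, and Huang et al. (2024) treat a related adaptive method. We have not checked the supplementary proofs of these three papers, and our formal negative claim concerns [FDAM] only.

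The closest precedent for our repair is Local MixVR (Dahan et al., 2026). For convex minimization with a common data distribution, they identify the variance caused by the synchronization jump and reduce it with a larger batch. We use the same remedy. Closing a cycle of inequalities between norms of whole trajectories is the small-gain method, used in distributed optimization by Nedić et al. (2017).

## 3 Preliminaries

Write $z=(\theta,w)$. The problem is
$$\min_{\theta\in\mathbb R^{d_1}}\max_{w\in\mathbb R^{d_2}}F(z),\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad F_i(z)=\mathbb E_{\xi\sim\mathcal D_i}f_i(z;\xi).$$
In AUC maximization $F$ is $2p(1-p)$-strongly concave in $w$, where $p$ is the proportion of positive labels.

**Notations.** For a random family $x=(x_1,\dots,x_N)$ with one vector per client, put
$$\bar x=\frac1N\sum_ix_i,\qquad x^\perp=(x_i-\bar x)_i,\qquad |x|^2=\frac1N\sum_i\mathbb E\|x_i\|^2.$$
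A single vector or scalar is treated as a constant family. For a sequence of families and step sizes $\eta_t$, put
$$\|x_t\|_\eta^2=\sum_{t=1}^T\eta_t|x_t|^2,$$
where $t$ on the left is a dummy index. Both are Hilbert norms, and $x=\bar x+x^\perp$ is an orthogonal decomposition. A superscript $\circ\in\{\theta,w\}$ selects a block of coordinates.

## 4 Algorithm

Let $D=\mathrm{diag}(\hat cI_{d_1},-cI_{d_2})$, and let $g=(u,v)$ collect the primal and dual directions.

**Algorithm 1 (FMGDA with communication batch $b'$).** All clients start at $z_0$. Client $i$ sets $g_{1,i}=\nabla f_i(z_0;\mathcal B_{0,i})$, the average gradient over $B$ samples. For $t=1,\dots,T$:

1. If $q\mid t$, overwrite each $g_{t,i}$ by $\bar g_t$ and set $z_{t,i}=\bar z_{t-1}-\eta_tD\bar g_t$. Otherwise set $z_{t,i}=z_{t-1,i}-\eta_tDg_{t,i}$.
2. Draw a batch $\mathcal B_{t,i}$ of size $b_t$, where $b_t=b'$ if $q\mid t$ and $b_t=b$ otherwise. Set
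$$g_{t+1,i}=\nabla f_i(z_{t,i};\mathcal B_{t,i})+(1-\alpha_t)\big(g_{t,i}-\nabla f_i(z_{t-1,i};\mathcal B_{t,i})\big).\tag{1}$$

All samples are independent. The method in Theorem 1 of [FDAM] is the case $b'=b$.

From now on $g_t$ denotes the value after any overwriting. At every step $\bar z_t=\bar z_{t-1}-\eta_tD\bar g_t$. The estimation error is
$$e_t=\bar g_t-\frac1N\sum_i\nabla F_i(z_{t-1,i}).$$

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1.** For all $i,j,z$, the sample gradient $\nabla f_i(z;\xi)$ has mean $\nabla F_i(z)$ and variance at most $\sigma^2$, and $\|\nabla F_i(z)-\nabla F_j(z)\|\le\zeta$.

**Assumption 2.** If $z$ and $z'$ differ in only one block, then for $\circ\in\{\theta,w\}$,
$$\mathbb E\|\nabla_\circ f_i(z;\xi)-\nabla_\circ f_i(z';\xi)\|^2\le L_f^2\|z-z'\|^2.$$

**Assumption 3.** Each $F_i(\theta,\cdot)$ is $\mu$-strongly concave.

**Assumption 4.** The function $\Phi(\theta)=\max_wF(\theta,w)$ has a finite infimum $\Phi^*$.

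Let $w^*(\theta)$ be the maximizer, $\kappa=L_f/\mu\ge1$ and $L=(1+\kappa)L_f$. Put $\Delta=\Phi(\theta_0)-\Phi^*$ and $d_0=\|w_0-w^*(\theta_0)\|$.

Changing one block at a time shows that each $\nabla_\circ f_i$ is $\sqrt2L_f$-Lipschitz in mean square. Since $2L_f\le L$, the full gradient $\nabla f_i$ and its batch averages are $L$-Lipschitz in mean square.

### 5.2 Convergence Analysis of FMGDA

For some $\bar h\ge1/L$, we require positive parameters with
$$c\le\frac1{12},\qquad \hat c\le\frac c{9\kappa^2},\qquad \alpha_t=c_1\eta_t^2,\qquad c_1=\frac1{20Lq\bar h^3}+\frac{60L^2}{bN},\tag{2}$$
$$\eta_0\le\frac1{9Lq},\qquad 0\le\eta_t^{-3}-\eta_{t-1}^{-3}\le\bar h^{-3}.\tag{3}$$
These conditions include the parameters of [FDAM]. There $c<\mu/(6L)\le1/12$, and
$$\bar h=\frac{N^{2/3}}L,\qquad \eta_t=\min\Big\{\frac1{KLq},\ \frac{\bar h}{(t+3/2)^{1/3}}\Big\}.\tag{4}$$
The constant $K$ appears in that paper as $800^{1/3}$, $12$ and $20$. Every $K\ge9$ satisfies (3).

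**Theorem 1.** *Let Assumptions 1–4 and conditions (2)–(3) hold, and let $b'\ge\max\{1,c^2q\}\,b$. Then*
$$\begin{aligned}\sum_{t=1}^T\frac{\hat c\eta_t}2\mathbb E\|\nabla\Phi(\bar\theta_{t-1})\|^2\le{}&\Delta+\frac{6\hat cL_f^2}{c\mu}d_0^2+\frac{\hat cbN}{40L^2\eta_0}\big(|e_1^\theta|^2+4\kappa^2|e_1^w|^2\big)\\&+\frac{\hat cc_1^2}{L^2}\Big[\frac{\kappa^2\sigma^2}5+\frac{\sigma^2}{20}+\frac{\sigma^2}{10b}+\frac{\zeta^2}{10}\Big]\sum_{t=1}^T\eta_t^3+\frac{\hat c}{2L}|g_1^\perp|^2.\end{aligned}\tag{5}$$
*The bound also holds if the initial directions are averaged, and then its last term is zero.*

**Corollary 1.** *Suppose in addition that (4) holds with $9\le K\le20$, that $b\le600qN$, and that $B=qb$. Put $\ell=\min\{\ln(T+1),\,T/(N^2q^3)\}$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar\theta_t)\|^2\le\Big[\frac{20q}T+\frac2{(NT)^{2/3}}\Big]\Big[\frac{2L\Delta}{\hat c}+\frac{12LL_f^2d_0^2}{c\mu}+(\kappa^2\sigma^2+\zeta^2)\Big(5+\frac{8100\,\ell}{b^2}\Big)\Big].$$

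**Remark 1 (Comparison with the original statement).** The inequality claimed in [FDAM] is (5) without its last term, and with $4\kappa^2$, $\kappa^2\sigma^2/5$ and $\zeta^2/10$ replaced by $50\kappa^2$, $A\sigma^2$ and $\zeta^2/4$, for a coefficient $A$ described below. In three places the statement there disagrees with its proof, and we follow the proof.

- Assumption 2 is printed with first moments, but Lemmas 7 and 8 there use second moments.
- The bound on $\hat c$ is printed with $c$ under a square root. The proof ends with $\hat c\le\sqrt{17/1440}\,c/\kappa^2$, which (2) covers.
- The calculation there gives $A=5\kappa^2/2$. This is miscopied in its equation (53) and printed as $A=5(1+\kappa)^2/\mu^2$. Our $\kappa^2/5$ is always below the calculated value. It is also below the printed value when $\mu\le5$, which includes AUC maximization.

**Remark 2 (Complexity).** Take $b=1$, $b'=\lceil c^2q\rceil$, $T\ge N^2$ and $q=\lceil(T/N^2)^{1/3}\rceil$. Then $\ell\le1$, and Corollary 1 gives $O((NT)^{-2/3})$. For $N\le1/\varepsilon$, a mean squared gradient of $\varepsilon^2$ therefore costs $O(N^{-1}\varepsilon^{-3})$ samples per client and $O(\varepsilon^{-2})$ rounds. The larger batch raises the sample count by a fraction less than $c^2\le1/144$.

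The original algorithm, with $b'=b$, attains the same complexities under another tuning. Fix $q\le c^{-2}$, and take $b=B=\lceil1/(N\varepsilon)\rceil$, $\bar h=(bN)^{2/3}/L$ and $\eta_t=1/(9Lq)$. Then (5) bounds the mean squared gradient by $O(1/T+(bN)^{-2})$.

### 5.3 Necessity of the Two Repairs

**Proposition 1.** *Fix $K\ge9$, fix $c,\hat c$ satisfying (2) with $\kappa=2$, and use the schedule (4) with $b=1$. There are problems satisfying Assumptions 1–4 with $L_f=2$, $\mu=1$, $\sigma=1$ and $\zeta=3$ for which the following hold.*

*(i) On one fixed problem with $N=2$ and $e_1=g_1^\perp=0$, there is $k>0$ such that, for all large $q$, all $b'\ge1$ and $T=N^2q^3$,*
$$\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar\theta_t)\|^2\ge\frac{kq^2}{b'}.$$

*(ii) With $q=2$, $T=3$ and unaveraged initial directions, the left side of (5) is a positive constant, while all terms on its right except the last tend to zero as $N\to\infty$ through even values.*

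In (i) the step size is $1/(KLq)$. The left side of the original inequality is therefore $\Omega(q/b')$, while its right side stays bounded. So the inequality fails whenever $b'=o(q)$, under either reading of each item in Remark 1.

For $b'=1$ this is exactly the tuning recommended in [FDAM]. The mean squared gradient is then $\Omega(T^{-1/3})$, against the claimed $\tilde O(T^{-2/3})$.

## 6 Conclusion

After summation over time, the convergence of FMGDA reduces to one estimate each for drift, descent and estimation error. The corrected bound holds for the original algorithm when $q\le c^{-2}$. For longer periods it holds with one larger batch per round, and the linear growth of that batch in $q$ cannot be avoided.

## References

[FDAM] Anonymous. On the convergence of federated deep AUC maximization. Manuscript under double-blind review.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

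T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.

Z. Guo, M. Liu, Z. Yuan, L. Shen, W. Liu, and T. Yang. Communication-efficient distributed stochastic AUC maximization with deep neural networks. *ICML*, 2020.

F. Huang, X. Wang, J. Li, and S. Chen. Adaptive federated minimax optimization with lower complexities. *AISTATS*, 2024.

P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, and P. K. Varshney. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. *NeurIPS*, 2021.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

M. Liu, Z. Yuan, Y. Ying, and T. Yang. Stochastic AUC maximization with deep neural networks. *ICLR*, 2020.

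A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

P. Sharma, R. Panda, G. Joshi, and P. K. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. *ICML*, 2022.

X. Wu, J. Sun, Z. Hu, A. Zhang, and H. Huang. Solving a class of non-convex minimax optimization in federated learning. *NeurIPS*, 2023.

Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. *NeurIPS*, 2016.

Z. Yuan, Z. Guo, Y. Xu, Y. Ying, and T. Yang. Federated deep AUC maximization for heterogeneous data with a constant communication complexity. *ICML*, 2021.

## A Appendix

The hypotheses of Theorem 1 are in force throughout this appendix.

### A.1 Basic Lemmas

**Lemma 1.** *The map $w^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$ is $L$-Lipschitz. For $0<\gamma\le1/L_f$, the map $w\mapsto w+\gamma\nabla_wF(\theta,w)$ is $(1-\gamma\mu)$-Lipschitz.*

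*Proof.* Strong concavity and $\nabla_wF(\theta',w^*(\theta'))=0$ give
$$\mu\|w^*(\theta')-w^*(\theta)\|\le\|\nabla_wF(\theta,w^*(\theta'))\|\le L_f\|\theta'-\theta\|.$$
The difference $\Phi(\theta')-\Phi(\theta)$ lies between the values of $F(\theta',w)-F(\theta,w)$ at $w=w^*(\theta)$ and at $w=w^*(\theta')$. Both values equal $\langle\nabla_\theta F(\theta,w^*(\theta)),\theta'-\theta\rangle+O(\|\theta'-\theta\|^2)$. This identifies $\nabla\Phi$, whose Lipschitz constant is then at most $L_f+\kappa L_f$.

If $F(\theta,\cdot)$ is $C^2$, the last map has a symmetric Jacobian with spectrum in $[0,1-\gamma\mu]$. The general case follows by mollification. ∎

**Lemma 2.** *We have $\alpha_t\le q^{-2}$, and $\eta_r\le2\eta_t$ for $0\le t-r\le q$. Moreover,*
$$\frac{1-\alpha_t}{\eta_t}\le\frac1{\eta_{t-1}}-\frac{60L^2}{bN}\eta_t.\tag{6}$$

*Proof.* The first claim follows from $c_1\le81L^2$, and the second from $\eta_t^{-3}\le\eta_r^{-3}+qL^3\le2\eta_r^{-3}$. For (6), use $x^3-y^3\ge3xy(x-y)$ for $x\ge y$ to get
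$$\eta_t^{-1}-\eta_{t-1}^{-1}\le\frac{\eta_t\eta_{t-1}}{3\bar h^3}\le\frac{\eta_t}{20Lq\bar h^3},$$
and subtract $\alpha_t/\eta_t=c_1\eta_t$. ∎

### A.2 Important Conclusions

Put $\delta_t=\bar g_t-\nabla F(\bar z_{t-1})$. The unknowns are
$$G=\|\nabla\Phi(\bar\theta_{t-1})\|_\eta,\qquad U=\|\bar u_t\|_\eta,\qquad M=\|g_t\|_\eta,\qquad Y=\|g_t^\perp\|_\eta.$$
They are finite, since Assumptions 1 and 2 give every iterate a second moment by induction. With $\nu^2=\sigma^2/b+\zeta^2$ and $\Lambda=c_1^2L^{-2}\sum_{t=1}^T\eta_t^3$, the known quantities are
$$W_0=\frac{L_fd_0}{\sqrt{c\mu}},\qquad Y_0=\frac{|g_1^\perp|}{3\sqrt L}+\frac{2\nu\sqrt\Lambda}9,\qquad R_\circ=\Big(\frac{bN|e_1^\circ|^2}{60L^2\eta_0}+\frac{\sigma^2\Lambda}{30}\Big)^{1/2}.$$

**Lemma 3 (Drift).** *We have $L\|z_{t-1}^\perp\|_\eta\le M/54$ and $Y\le Y_0+M/27$.*

*Proof.* Let $s(t)=q\lfloor t/q\rfloor$. Step 1 of the algorithm and $\|D\|=c$ give
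$$|z_t^\perp|\le c\sum_{s(t)<r\le t}\eta_r|g_r^\perp|,\qquad |z_t-z_{t-1}|^2\le c^2\eta_t^2|g_t|^2+\mathbf 1_{q\mid t}\,|z_{t-1}^\perp|^2.\tag{7}$$
The last term is the synchronization jump.

For a scalar sequence $a$, let $(Sa)_t=\sum_{r=\max\{1,t-2q\}}^{t-1}\eta_ra_r$. Each window has at most $2q$ indices, and each index lies in at most $2q$ windows. Cauchy–Schwarz therefore gives
$$\|(Sa)_t\|_\eta\le2q\eta_0\|a_t\|_\eta\le\frac2{9L}\|a_t\|_\eta.$$
Let $p_t=c\,(S|g|)_t$, so that $L\|p_t\|_\eta\le M/54$. By (7), $|z_{t-1}^\perp|\le p_t$, which proves the first claim.

For the second, write (1) as
$$g_{r+1,i}=(1-\alpha_r)g_{r,i}+\big[\nabla f_i(z_{r,i};\mathcal B_{r,i})-\nabla f_i(z_{r-1,i};\mathcal B_{r,i})\big]+\alpha_r\nabla f_i(z_{r-1,i};\mathcal B_{r,i}).$$
By Assumption 1, the $\perp$-part of the family $(\nabla f_i(\bar z_{r-1};\mathcal B_{r,i}))_i$ has norm at most $\nu$. Hence
$$|g_{r+1}^\perp|\le|g_r^\perp|+L|z_r-z_{r-1}|+\alpha_r\big(\nu+L|z_{r-1}^\perp|\big).$$
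Sum over $\max\{1,s(t)\}\le r<t$. On this range $\sum_r\alpha_r\le1$. Also (7) gives $|z_{r-1}^\perp|\le p_t$ and $\sum_r|z_r-z_{r-1}|\le p_t$, because the only possible jump is bounded by the steps of the preceding round. Since $g_r^\perp=0$ at communication steps,
$$|g_t^\perp|\le\mathbf 1_{t<q}|g_1^\perp|+\nu c_1(S\eta)_t+2Lp_t.$$
Take $\|\cdot\|_\eta$, using $q\eta_0\le1/(9L)$ and $c_1\|\eta_t\|_\eta=L\sqrt\Lambda$. ∎

**Lemma 4 (Descent).** *Let $H=W_0+\|\delta_t^\theta\|_\eta+\kappa\|\delta_t^w\|_\eta+U/9$. Then*
$$G^2+\tfrac12U^2\le\frac{2\Delta}{\hat c}+H^2,\qquad \|\bar g_t\|_\eta\le U+2H.$$

*Proof.* Put $\rho_t=L_f\|\bar w_t-w^*(\bar\theta_t)\|$, $\lambda_t=c\mu\eta_t\le1$ and $a_t=\kappa\|\delta_t^w\|+\|\bar u_t\|/9$. Lemma 1 and $\kappa^2\hat c\le c/9$ give
$$\rho_t\le(1-\lambda_t)\rho_{t-1}+L_f\eta_t\big(c\|\delta_t^w\|+\kappa\hat c\|\bar u_t\|\big)\le(1-\lambda_t)\rho_{t-1}+\lambda_ta_t.$$
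By convexity of the square, $\lambda_t\rho_{t-1}^2\le\rho_{t-1}^2-\rho_t^2+\lambda_ta_t^2$. Summing and taking expectations gives $\|\rho_{t-1}\|_\eta\le W_0+\|a_t\|_\eta$.

Assumption 2 gives $\|\bar u_t-\nabla\Phi(\bar\theta_{t-1})\|\le\|\delta_t^\theta\|+\rho_{t-1}$ and $\|\bar v_t\|\le\|\delta_t^w\|+\rho_{t-1}$. Therefore
$$\|\bar u_t-\nabla\Phi(\bar\theta_{t-1})\|_\eta\le H,\qquad\|\bar v_t\|_\eta\le2H,$$
and the second claim follows. For the first, smoothness of $\Phi$ and $L\hat c\eta_t\le\frac12$ give
$$\Phi(\bar\theta_t)\le\Phi(\bar\theta_{t-1})-\frac{\hat c\eta_t}2\Big(\|\nabla\Phi(\bar\theta_{t-1})\|^2+\tfrac12\|\bar u_t\|^2-\|\bar u_t-\nabla\Phi(\bar\theta_{t-1})\|^2\Big).$$
Sum and take expectations. ∎

**Lemma 5 (Estimation error).** *For $\circ\in\{\theta,w\}$,*
$$\|\delta_t^\circ\|_\eta\le R_\circ+\frac{L_f}L\Big(\frac M{16}+\frac{2Y_0}5\Big).$$

*Proof.* Averaging (1) gives
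$$e_{t+1}=(1-\alpha_t)e_t+\chi_t.\tag{8}$$
Given the past, $\chi_t$ is the average of $Nb_t$ independent terms, namely the centered versions of
$$\alpha_t\nabla f_i(z_{t,i};\xi)+(1-\alpha_t)\big(\nabla f_i(z_{t,i};\xi)-\nabla f_i(z_{t-1,i};\xi)\big).$$
Consequently
$$|e_{t+1}^\circ|^2\le(1-\alpha_t)|e_t^\circ|^2+\frac{2\alpha_t^2\sigma^2+4L_f^2|z_t-z_{t-1}|^2}{Nb_t}.$$
Divide by $\eta_t$, apply (6), and telescope:
$$\|e_t^\circ\|_\eta^2\le R_\circ^2+\frac{L_f^2}{15L^2}\sum_{t=1}^T\frac b{b_t}\,\frac{|z_t-z_{t-1}|^2}{\eta_t}.\tag{9}$$
When $q\mid t$, (7), Cauchy–Schwarz and Lemma 2 give $|z_{t-1}^\perp|^2\le2c^2q\eta_t\sum_{t-q<r<t}\eta_r|g_r^\perp|^2$. By (7), the sum in (9) is thus at most
$$c^2M^2+2\,\frac{c^2qb}{b'}\,Y^2\le\frac{M^2}{144}+2Y^2.$$
This is the only use of $b'\ge c^2qb$.

Finally, $|\delta_t^\circ-e_t^\circ|\le\sqrt2L_f|z_{t-1}^\perp|$. Lemma 3 then yields
$$\|\delta_t^\circ\|_\eta\le R_\circ+\frac{L_f}L\Big[\frac M{12\sqrt{15}}+\sqrt{\tfrac2{15}}\Big(Y_0+\frac M{27}\Big)+\frac{\sqrt2M}{54}\Big].$$
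In the bracket, the coefficient of $M$ is below $0.062<1/16$, and that of $Y_0$ is below $2/5$. ∎

## B Proof of Theorem

*Proof of Theorem 1.* Lemmas 3 and 4 give $M\le\|\bar g_t\|_\eta+Y\le U+2H+Y_0+M/27$. Hence $M/16\le(U+2H+Y_0)/14$.

Insert Lemma 5 into the definition of $H$, and use $(1+\kappa)L_f=L$:
$$H\le W_0+R_\theta+\kappa R_w+\frac{2Y_0}5+\frac U9+\frac{U+2H+Y_0}{14}.$$
Since $\frac25+\frac1{14}\le\frac12$ and $\frac19+\frac1{14}\le\frac15$,
$$\frac67H\le W_0+R_\theta+\kappa R_w+\frac{\nu\sqrt\Lambda}9+\frac{|g_1^\perp|}{6\sqrt L}+\frac U5.$$
Apply Cauchy–Schwarz, noting that $\frac1{12}+\frac13+\frac1{12}+\frac5{81}+\frac1{36}+\frac2{25}<0.67<(\frac67)^2$:
$$H^2\le12W_0^2+3R_\theta^2+12\kappa^2R_w^2+\frac{\nu^2\Lambda}5+\frac{|g_1^\perp|^2}L+\frac{U^2}2.$$
The term $U^2/2$ cancels in Lemma 4, leaving
$$G^2\le\frac{2\Delta}{\hat c}+12W_0^2+3R_\theta^2+12\kappa^2R_w^2+\frac{\nu^2\Lambda}5+\frac{|g_1^\perp|^2}L.\tag{10}$$
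Multiplying by $\hat c/2$ gives (5). No step depended on whether $g_1$ was averaged. ∎

*Proof of Corollary 1.* The left side is at most $G^2/(\eta_TT)$, and (4) gives
$$\frac1{\eta_TT}\le L\Big[\frac{20q}T+\frac2{(NT)^{2/3}}\Big].$$
We have $1/\eta_0\le20Lq$, $|e_1|^2\le\sigma^2/(Nqb)$ and $|g_1^\perp|^2\le\sigma^2+\zeta^2$. So the terms of (10) containing $e_1$ or $g_1^\perp$ total at most $5(\kappa^2\sigma^2+\zeta^2)/L$.

Also $c_1\le90L^2/(bN)$ and $\sum_t\eta_t^3\le\bar h^3\ell$, so $\Lambda\le8100\,\ell/(b^2L)$. The total coefficient of $\Lambda$ in (10) is at most $\kappa^2\sigma^2+\zeta^2$. Substitution gives the claim. ∎

## C Proof of Proposition 1

*Proof of (i).* Put $\tau=\hat c/(KL)<1$ and $m=(\tau+1-e^{-\tau})/2$, so that $m>1-e^{-\tau}$. Choose a smooth $\psi$ with compact support in $(1-e^{-\tau},\infty)$, such that $\psi(m)\ne0$ and $|\psi|,|\psi'|,|\psi''|\le\frac12$.

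Let $\theta=(x,y)\in\mathbb R^2$ and $w\in\mathbb R$, and let $\xi$ be a uniform sign. Start at the origin, with
$$f_1=-x+\frac{y^2-w^2}2,\qquad f_2=f_1+\int_0^x\min\{\max\{s,0\},3\}\,ds+\xi\,\psi(x)\sin y.$$
Every sample gradient is $2$-Lipschitz, the noise has norm at most $1$, and $\|\nabla F_1-\nabla F_2\|\le3$. The function $\Phi$ is minimized at $(2,0)$, and $\partial_y\Phi=y$. Thus the assumptions hold. At the origin both clients have the same noiseless gradient, so $e_1=g_1^\perp=0$.

For $t\le T=4q^3$ the schedule (4) is constant. Write $\gamma=\hat c\eta_t=\tau/q$ and $\alpha=\alpha_t=\Theta(q^{-2})$.

*The first round.* Until noise appears, (1) returns exact local gradients. So for $t<q$ we have $y=w=0$ and
$$x_{t,1}=\gamma t,\qquad x_{t,2}=1-(1-\gamma)^t.$$
Indeed, $x_{q-1,2}\to1-e^{-\tau}$, so for large $q$ client 2 stays outside the support of $\psi$ and meets no noise. At time $q$ it jumps to
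$$\bar x_q=\tfrac12\big(\tau+1-(1-\gamma)^q\big)\longrightarrow m.$$
The $y$-coordinate of $\chi_q$ in (8) therefore has variance $\psi(\bar x_q)^2/(4b')$. For large $q$ this is at least $\psi(m)^2/(8b')$.

*The noise persists.* Since $\partial_yF_i=y$ for both clients, at all times
$$\bar y_t=(1-\gamma)\bar y_{t-1}-\gamma e_t^y,\qquad e_{t+1}^y=(1-\alpha)e_t^y+\chi_t^y.$$
Hence $\bar y_t=-\sum_{1\le r<t}k_{t-r}\chi_r^y$, where
$$k_n=\gamma\sum_{j=0}^{n-1}(1-\gamma)^j(1-\alpha)^{n-1-j}\ge(1-\alpha)^n\big(1-(1-\gamma)^n\big).$$
For $1/\gamma\le n\le1/(2\alpha)$ this is at least $\frac14$. There are $\Theta(q^2)$ such $n$, and for large $q$ all satisfy $q+n<T$.

The $\chi_r^y$ are martingale differences and hence orthogonal. For each such $n$,
$$\mathbb E\|\nabla\Phi(\bar\theta_{q+n})\|^2\ge\mathbb E\,\bar y_{q+n}^2\ge k_n^2\,\mathbb E(\chi_q^y)^2\ge\frac{\psi(m)^2}{128\,b'}.$$
Summing over $n$ proves (i). ∎

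*Proof of (ii).* Let $\theta,w\in\mathbb R$, use exact gradients, and start at the origin. Give half of the clients $F_i=-\theta-w^2/2$ and the other half $F_i=\theta-\cos\theta-w^2/2$. Then $\Phi=-\frac12\cos\theta$, $\Delta=d_0=0$ and $e_1=0$.

With $\gamma=\hat c/(2KL)$, the two halves move first to $\gamma$ and $-\gamma$, and then $\bar\theta_2=\frac\gamma2\sin\gamma$. Thus $\Phi'(\bar\theta_2)$ is nonzero and independent of $N$. Apart from the last term, the right side of (5) is a constant multiple of $c_1^2$, and $c_1\to0$ as $N\to\infty$. ∎
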